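Claude

*Autonomous unpublished manuscript*

Letter

# Linear Convergence With Zero-Bit Event-Triggered Messages Over Directed Networks Under Arbitrary Delays: Two Links per Cut Are Necessary and Sufficient

Dear Editor,

This letter determines when distributed optimization survives the coarsest possible quantization. Every message is a pulse with no content. Links are triggered individually, and pulses are never lost but suffer arbitrary finite delays. The network is a fixed strongly connected digraph whose agents have distinct labels, and the local costs are twice continuously differentiable with a strongly convex sum. We prove that exact convergence is achievable if and only if at least two links leave every nonempty proper subset of agents. In that case, one deterministic algorithm reaches accuracy $\varepsilon$ in dimension $m$ with $O(m\log(1/\varepsilon))$ pulses as $\varepsilon\to0$, which is the optimal order on each fixed network. It needs no clock, no weight balance and no knowledge of the topology or size of the network. If some cut has a single link, exact convergence is impossible even with randomization and a common clock, and deterministic algorithms need $\Omega(\varepsilon^{-m})$ pulses in the worst case.

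Communication in distributed optimization is usually saved in two ways: quantization shortens the messages, and event triggering makes them rarer. Yuan, Shi and He [1] combined both with the zero-gradient-sum (ZGS) method [2], [3] and the zooming-in encoder of [4]. They studied linear convergence over weight-balanced digraphs with an infinite-level quantizer, and raised the cases of finite-level quantizers and unbalanced networks. Linear convergence with finitely many levels is available for other algorithms [5], [6], and three levels suffice over directed networks [7]. Event-triggered zooming over digraphs was developed in [8].

All of these methods put information into the content of a message. The triggering time can also carry information, but its value diminishes as the delay becomes less predictable [9]. This suggests the limiting form of the question in [1]. If the quantizer has one level and the delays are arbitrary, neither content nor timing can be trusted. On which directed networks is linear convergence still possible?

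The closest results come from content-oblivious distributed computing, from which we take the pulse model. Censor-Hillel, Cohen, Gelles and Sela [10] showed that pulses can simulate arbitrary messages on a 2-edge-connected *undirected* network with a leader, and that a bridge prevents nontrivial terminating computation. Leader election was then solved on oriented rings [11], and on 2-edge-connected undirected networks with a known size bound [12]. The simulation in [10] sends pulses in both directions along a closed walk, so it needs the reverse of every link it uses. The natural directed substitute, two link-disjoint strongly connected spanning subgraphs, need not exist when every cut has two links [13]. Moreover, an impossibility result for terminating computation does not exclude asymptotic convergence, where estimates are revised forever. To our knowledge, neither general digraphs nor optimization have been treated in this model.

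The contributions are as follows.

1) On every known digraph with two links per cut, a bit can be passed between any two of the $n$ agents with at most $4(n-1)$ pulses. Combined with a finite-level ZGS recursion, this gives a linear rate that does not depend on the costs.

2) Linear convergence is retained when each agent knows only its own cost, label and ports.

3) The cut condition is necessary even for arbitrarily slow convergence. It separates the networks on which the number of pulses is logarithmic in $1/\varepsilon$ from those on which it is at least polynomial.

Only communication is counted. Local computation is unrestricted, and the additive constants in the upper bounds can be very large.

**Notations:** $\|\cdot\|$ is the maximum norm on $\mathbb R^m$ or the induced matrix norm, and $\|\cdot\|_2$ is the Euclidean norm. The quantizer $Q$ rounds each coordinate to a nearest integer. Logarithms without a subscript have base 2.

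**Preliminaries and algorithm description:** A group of $n\ge2$ agents is to solve

$$\min_{x\in\mathbb R^m}\ F(x)=\sum_{i=1}^n f_i(x),\tag{1}$$

where only agent $i$ knows $f_i$.

Assumption 1: Each $f_i$ is twice continuously differentiable, and $F$ is strongly convex. Its minimizer is denoted by $x^*$.

Assumption 2: The digraph $\mathcal G=(\mathcal V,\mathcal E)$ is fixed and strongly connected. It has no self-loops, but may have parallel links. The agents have distinct positive integer labels, and each numbers its incoming and outgoing links by local ports.

Let $\lambda\ge1$ be the least number of links leaving a nonempty proper subset of $\mathcal V$.

At each time $k=0,1,\dots$, agent $i$ holds an estimate $x_i(k)$ and may send finitely many pulses on outgoing links of its choice. Each pulse arrives after an arbitrary finite positive delay, for which no bound is assumed. The receiver sees only the port of arrival. Since pulses are identical, we may regard each link as delivering them in order.

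An algorithm is *clock-free* if an agent acts only at the start and upon arrivals, without access to $k$. Simultaneous arrivals are handled one by one in any order.

For an execution, let $N(\varepsilon)$ be the total number of pulses sent up to the last time at which

$$\max_i\|x_i(k)-x^*\|>\varepsilon .$$

Set $N(\varepsilon)=\infty$ if there are infinitely many such times, and $N(\varepsilon)=0$ if there are none. Convergence is *linear* if $N(\varepsilon)\le a\log(1/\varepsilon)+C$ for $0<\varepsilon<1$, with $a$ and $C$ independent of the delays.

We first describe the algorithm for a known graph with $\lambda\ge2$. Agents are indexed $1,\dots,n$ in order of their labels.

*Encoder and decoder.* Suppose that agent $u$ wants to pass a bit $\beta$ to agent $v\ne u$. By Menger's theorem, there are two link-disjoint paths from $u$ to $v$. Fix such a pair $P_0,P_1$ of least total length. Their union has no directed cycle, since deleting one would leave an integral flow of value two containing a shorter pair. Fix also a simple path $R$ from $v$ to $u$, which may overlap $P_0$ and $P_1$ in any way. All agents make these choices by the same rule.

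Each agent has an *exit list*. It consists of the agent's outgoing links in $P_0\cup P_1$, followed by two copies of its outgoing link in $R$, if it has one. A *transfer* proceeds as follows.

- Agent $u$ puts its link of $P_\beta$ first and sends one pulse on it.
- Any other agent with outgoing links in both $P_0$ and $P_1$ puts first the link of the path on which its first pulse arrived.
- Every agent answers each arrival with one pulse on the next unused entry of its list, if one remains.
- Agent $v$ decodes $\beta$ as the index of the path on which its first pulse arrived.

A relay that lies on both a forward path and $R$ may mistake an acknowledgment for data and send it the wrong way. Lemma 1 shows that these mistakes are harmless.

*Finite-level ZGS recursion.* Put $b=\lceil\log n\rceil+2$ and $K=2^b$. A *seed* is a rational tuple $(\xi,s,g_1,\dots,g_n,H_1,\dots,H_n)$ with $\xi,g_i\in\mathbb Q^m$, $s>0$ and $H_i\in\mathbb Q^{m\times m}$, such that $\sum_i g_i=0$ and $H=\sum_iH_i$ is invertible. Write $\gamma=nK\|H^{-1}\|$. Agent $i$ *accepts* the seed if

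$$\|\nabla f_i(\xi)-g_i\|\le Ks,\qquad \sup_{\|x-\xi\|\le2\gamma s}\|\nabla^2f_i(x)-H_i\|\le\frac1{2\gamma}.\tag{2}$$

The agents go through a fixed enumeration of all seeds. For each seed, they transfer their votes to agent 1, which transfers the outcome to everyone. They adopt the first seed that all accept. Starting from $\xi(0)=\xi$ and $g_i(0)=g_i$, with $s(t)=sK^{-t}$, they then iterate

$$\begin{cases}
z_i(t)=Q\left(\dfrac{\nabla f_i(\xi(t))-g_i(t)}{s(t)}\right),\qquad Z(t)=\displaystyle\sum_{i=1}^n z_i(t),\\[2mm]
\xi(t+1)=\xi(t)-s(t)H^{-1}Z(t),\\[1mm]
g_i(t+1)=g_i(t)+s(t)z_i(t)+H_i\big(\xi(t+1)-\xi(t)\big).
\end{cases}\tag{3}$$

In iteration $t$, agents $2,\dots,n$ transfer $z_i(t)$ to agent 1, which transfers $Z(t)$ to each of them. Every coordinate is written with $2b$ bits. The estimate $x_i$ is the latest $\xi(t)$ computed by agent $i$, and is zero before a seed is adopted. We call this the pulse ZGS algorithm (P-ZGS).

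Remark 1: Summing the last line of (3) over $i$ gives $\sum_i g_i(t)=0$ for all $t$. This is the ZGS invariant of [2], imposed on the encoder states. The zooming-in of the innovation follows [1], [4].

**Main results:** We begin with the transfer. Its analysis uses the last-exit argument for Euler tours due to van Aardenne-Ehrenfest and de Bruijn [14].

Lemma 1: For both values of $\beta$ and all delays, agent $v$ decodes $\beta$ correctly and every entry of every exit list is used exactly once. Hence the number of pulses on each link is independent of $\beta$ and at most 3, and the total is at most $4(n-1)$.

Proof: At most one pulse is in transit, so the delays do not affect its route. It first follows $P_\beta$, because each intermediate agent of that path is entered for the first time through its link of $P_\beta$ and lists the next link of $P_\beta$ first. The last links of $P_0$ and $P_1$ differ, so $v$ decodes correctly.

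Regard the list entries as the links of the multigraph $M=P_0+P_1+2R$. At every vertex of $M$, in-degree equals out-degree. The pulse traces a trail in $M$ from $u$. By the equality of degrees, it can stop only at $u$, after the list of $u$ has been used up.

Call a vertex *exhausted* if its whole list has been used when the pulse stops. Then $u$ is exhausted. Since the trail is closed, all links of $M$ entering an exhausted vertex have been used. Lists are used in order, so a vertex whose last entry points to an exhausted vertex is itself exhausted.

It remains to check that following last entries leads from every vertex of $M$ to $u$. From a vertex of $R$, they follow $R$ to $u$. From any other vertex, they follow $P_0\cup P_1$ until they meet $R$. They must meet it, because $P_0\cup P_1$ is acyclic and its only sink $v$ lies on $R$. Thus all vertices are exhausted. The counts follow because $P_0,P_1,R$ are simple and $P_0,P_1$ are link-disjoint. ■

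Call a protocol a *block* if each link carries a number of pulses known in advance to both of its ends. An agent leaves a block once it has sent and handled all of its pulses. Blocks can be concatenated without a clock. A receiver counts arrivals on each link, and stores any pulse of a later block until it enters that block. Storing a pulse amounts to delaying it, so each block runs as it would in isolation. By Lemma 1, transfers are blocks, and P-ZGS concatenates them in this way.

Theorem 1: Let Assumptions 1 and 2 hold, let $\lambda\ge2$, and let the agents know $\mathcal G$. Then P-ZGS is clock-free, and for all delays and all $0<\varepsilon<1$,

$$N(\varepsilon)\le16n^2m\log(1/\varepsilon)+C,\tag{4}$$

where $C$ depends only on the costs and the labeled graph.

Proof: We first show that some seed is accepted by all agents. As $H_i\to\nabla^2f_i(x^*)$, the number $\gamma$ stays bounded, because $\nabla^2F(x^*)$ is invertible. So we can fix rational $H_i$ with $\|H_i-\nabla^2f_i(x^*)\|\le1/(4\gamma)$.

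Next choose a rational $s>0$ such that every $\nabla^2f_i$ stays within $1/(4\gamma)$ of $\nabla^2f_i(x^*)$ on the ball of radius $3\gamma s$ about $x^*$. Finally choose rational $\xi$ and $g_i$, with $\sum_i g_i=0$, close enough to $x^*$ and $\nabla f_i(x^*)$. This is possible since $\sum_i\nabla f_i(x^*)=0$, and it gives (2). The search therefore ends after some number $T_0$ of transfers, which does not depend on the delays.

We now prove by induction that

$$\|\nabla f_i(\xi(t))-g_i(t)\|\le Ks(t).\tag{5}$$

For $t=0$ this is (2). Suppose that it holds up to $t$. Then, for all $r\le t$,

$$\|z_i(r)\|\le K,\qquad\|Z(r)\|\le nK,\qquad\|\xi(r+1)-\xi(r)\|\le\gamma s(r).\tag{6}$$

Since $\sum_r s(r)\le2s$, both $\xi(t)$ and $\xi(t+1)$ lie in the ball in (2). With $d=\xi(t+1)-\xi(t)$, we have

$$\begin{aligned}\nabla f_i(\xi(t+1))-g_i(t+1)={}&\big[\nabla f_i(\xi(t))-g_i(t)-s(t)z_i(t)\big]\\&+\int_0^1\big(\nabla^2f_i(\xi(t)+\alpha d)-H_i\big)d\,\mathrm d\alpha .\end{aligned}$$

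The first term has norm at most $s(t)/2$ by rounding. The second has norm at most $s(t)/2$ by (2) and (6). As $s(t)=Ks(t+1)$, this proves (5).

Since $2nK+1\le K^2$, (6) shows that $2b$ bits suffice for every transmitted coordinate. It also shows that $\xi(t)$ converges. Remark 1 and (5) give $\|\nabla F(\xi(t))\|\le nKs(t)$, so the limit is $x^*$ and

$$\|\xi(t)-x^*\|\le2\gamma s\,2^{-bt}.\tag{7}$$

An iteration consists of $4(n-1)mb$ transfers, and so of at most $16(n-1)^2mb$ pulses. No agent can obtain $Z(t)$ until all agents have computed $\xi(t)$. Hence, when the last agent computes $\xi(t)$, the pulses sent so far belong to the seed search and at most $t+1$ iterations. Taking the least $t$ for which the right side of (7) is at most $\varepsilon$ gives (4). ■

For later use, (7) also gives a constant $C_1$ such that an agent that has completed the first $T\ge T_0$ transfers holds an iterate with error at most

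$$C_12^{-T/(4nm)}.\tag{8}$$

Next, knowledge of the network is removed. The agents cannot use transfers to learn the graph, because transfers already require it. They signal instead by withholding pulses from one link while pulses circulate on the others.

Theorem 2: There is a single deterministic clock-free algorithm, in which each agent uses only its own cost, label and ports, with the following property. Under Assumptions 1 and 2 with $\lambda\ge2$, for all delays and all $0<\varepsilon<1$,

$$N(\varepsilon)\le192\,n|\mathcal E|\,m\log(1/\varepsilon)+C,\tag{9}$$

where $C$ depends only on the costs and on the graph with its labels and ports.

Proof: The algorithm works with a common guess $\Lambda\ge2$, which increases on a fixed schedule. The guess is *valid* if no label and no out-degree exceeds $\Lambda$. A valid guess satisfies $n\le\Lambda$, and an invalid guess is recognized as such by at least one agent.

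*Step 1: Blocks that tolerate a wrong guess.* A *padded block of length $B$* runs an inner protocol while making every link carry exactly $B$ pulses. An agent *closes* by abandoning the inner protocol and topping up each outgoing link to $B$ pulses. It closes as soon as one of the following occurs:

- the inner protocol tells it to close, or is undefined for the data it holds;
- the inner protocol asks it to send a $B$-th pulse on some link;
- it has received $B$ pulses on some incoming link.

An agent whose label or out-degree exceeds $\Lambda$ closes on entry. An agent leaves the block after closing and receiving $B$ pulses on every incoming link.

Once one agent closes, the third rule and strong connectivity make all agents close and leave. Under an invalid guess, therefore, every padded block ends with the correct pulse counts, although the data it produces may be meaningless.

*Step 2: Sending a bit in an unknown graph.* Let the guess be valid, and put

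$$\mu=2\Lambda,\qquad A=\mu^{\Lambda+1},\qquad B=\mu^{2\Lambda+1}+1 .$$

For $1\le a,p\le\Lambda$, the *probe* $(a,p)$ is the following padded block of length $B$. If an agent has label $a$ and an outgoing port $p$, it mutes that link to send 1, and leaves it active to send 0. All other links are active. Every agent sends one pulse on entry and one after each arrival, using its active outgoing links in cyclic order. This is the rotor rule of [15]. Each agent records which of its incoming links are absent from its first $A$ arrivals.

We claim that a link is recorded exactly when it is muted. Since $\lambda\ge2$, the active links form a strongly connected graph. Before the first closing, at most $n\le\Lambda$ pulses have been sent but not yet handled.

Suppose that at such a moment an agent has sent at least $\mu^{l+1}$ pulses, where $l\ge1$. It has then sent at least $2\mu^l$ on each active outgoing link, and at least $2\mu^l-\Lambda\ge\mu^l$ of those have been handled. Each of the receiving agents has therefore sent at least $\mu^l$ pulses. Distances in the active graph are at most $\Lambda-1$, so repeating the argument gives, for $l\ge1$,

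$$\begin{gathered}\text{some agent has sent at least }\mu^{l+\Lambda}\text{ pulses}\\ \Longrightarrow\ \text{at least }\mu^l\text{ pulses have been handled on every active link.}\end{gathered}\tag{10}$$

Pulses circulate until some agent closes, so some agent eventually does. The first one to close has already sent at least $B-1$ pulses. By (10) with $l=\Lambda+1$, every agent has handled $A$ arrivals before then, so padding affects no record. By (10) with $l=1$, the first $A$ arrivals at an agent include all of its active incoming links. A muted link carries nothing before the first closing. This proves the claim.

*Step 3: Learning the graph.* A *sweep* runs all $\Lambda^2$ probes in a fixed order. In the first sweep every transmitted bit is 1. Each agent thereby learns the label and port at the other end of each incoming link. Every later sweep carries one chosen bit over every link.

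Describe a link by its sender's label, its sender's port and its receiver's label. A set of links is then a string of $\Lambda^3$ bits. In each of $\Lambda$ rounds, every agent sends the set it knows to all out-neighbors. Under a valid guess, all agents then know $\mathcal G$. Whether or not the guess is valid, this discovery stage puts exactly

$$D(\Lambda)=\Lambda^2(1+\Lambda^4)\big((2\Lambda)^{2\Lambda+1}+1\big)$$

pulses on each link.

*Step 4: Epochs.* For $j=1,2,\dots$, let $\Lambda_j$ be the largest $\Lambda\ge2$ with $D(\Lambda)\le\max\{2^j,D(2)\}$. Epoch $j$ runs the discovery stage afresh with guess $\Lambda_j$, followed by one padded block of length $2^j$.

In this last block, each agent uses the graph it has just learned, and sets $T_j=\lfloor2^j/4\rfloor-n$ with the value of $n$ from that graph. It closes at once if $T_j\le0$, if the graph disagrees with its own label and ports, or if the graph does not satisfy $n\ge2$ and $\lambda\ge2$. Otherwise the inner protocol is as follows.

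- Run the first $T_j$ transfers of P-ZGS from the beginning, and save the current iterate.
- Agents $2,\dots,n$ each transfer one further bit to agent 1.
- Agent 1 closes when it has received all of these bits.

On leaving the epoch, an agent replaces its estimate $x_i$ by the value it saved, if any.

Since $\Lambda_j\to\infty$, there is a $j_0$ such that the guess is valid and $T_j\ge T_0$ for all $j\ge j_0$. Under a valid guess with $T_j>0$, Lemma 1 shows that the inner protocol puts at most $3\cdot2^j/4$ pulses on a link. So agent 1 is the first to close, and it does so after all values have been saved. Every epoch thus terminates, and by (8) the estimates produced in epoch $j\ge j_0$ have error at most

$$C_2\,2^{-2^j/(16nm)}.$$

Let $j\ge j_0$ be the least index for which this is at most $\varepsilon$. Then $2^j\le32nm\log(1/\varepsilon)+C_3$.

An agent cannot leave a padded block before its in-neighbors have entered it. Hence no agent is more than $n$ blocks past the end of epoch $j$ when the last agent leaves that epoch. The next discovery stage has more than $n$ blocks. At that time, each link has therefore carried at most

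$$\sum_{l\le j}\big(D(\Lambda_l)+2^l\big)+D(\Lambda_{j+1})\le6\cdot2^j+C_4$$

pulses. Multiplying by $|\mathcal E|$ proves (9). ■

Remark 2: In Theorems 1 and 2 some pulse is always in transit, since a clock-free system would otherwise stop. If the delays happen to be bounded, the number of pulses grows at least linearly with $k$. The error then also decays geometrically in time, and the agents need not know the bound.

We turn to the converse, for which it suffices to consider the costs

$$f_i(x)=\tfrac12\|x-y_i\|_2^2,\qquad y_i\in[0,1]^m.\tag{11}$$

The logarithmic bound below adapts the counting argument of Tsitsiklis and Luo [16].

Theorem 3: Let Assumption 2 hold, and allow the agents to know $\mathcal G$ and to read the common clock $k$.

1) If $\lambda=1$, no algorithm, even a randomized one, makes all estimates converge almost surely to $x^*$ for all costs (11) and all delays.

2) For every $\varepsilon>0$ and every deterministic algorithm, which may depend on $\varepsilon$, there are costs (11) and delays with

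$$N(\varepsilon)\ge\begin{cases}(3n\varepsilon)^{-m}-2,&\lambda=1,\\[1mm] m\log_\lambda\dfrac1{3n\varepsilon}-2,&\lambda\ge2.\end{cases}\tag{12}$$

Proof: Fix a nonempty proper subset $S$ with exactly $\lambda$ leaving links, called cut links, and fix an agent $w\notin S$. Give one agent of $S$ the parameter $y$ and all other agents the parameter 0, so that $x^*=y/n$. Give all other links delay 1.

A *script* $\tau$ is a finite or infinite list of arrivals on cut links, at strictly increasing times $\tau_1<\tau_2<\cdots$. In the *run* $(y,\tau)$, the cut links deliver exactly these arrivals, whether or not the pulses were sent. For fixed random choices, the behavior of $w$ in this run does not depend on $y$.

The script is *feasible* for $y$ if, on each cut link, every scripted arrival is matched by a separate pulse sent earlier. A finite feasible script is *final* for $y$ if no further pulse is ever sent on a cut link in that run. The run is then a legitimate execution.

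*Proof of 1).* There is one cut link. Let $X_\tau$ be the limit of $x_w(k)$ under the script $\tau$, or a special symbol if there is no limit. This random variable does not depend on $y$. There are countably many finite scripts, and each $X_\tau$ has at most countably many atoms. Choose $y\ne y'$ such that neither $y/n$ nor $y'/n$ is an atom of $X_\tau$ for any finite $\tau$.

Associate with $\tau$ the following delay rule. The $l$-th pulse on the cut link arrives at time $\tau_l$ if $\tau_l$ is defined and the pulse was sent before then. Otherwise its delay is 1.

On the event that a finite $\tau$ is final for $y$, the execution under this rule coincides with the run $(y,\tau)$. If the algorithm converges almost surely, then $X_\tau=y/n$ almost surely on this event. By the choice of $y$, the event has probability zero. The same holds for $y'$.

Thus, whenever a script of length $l$ is feasible, an $(l+1)$-th pulse is almost surely sent. Appending an arrival does not change the run before that arrival. So we can take $\tau_{l+1}$ large enough that the probability of feasibility falls by at most $2^{-l-3}$, for both $y$ and $y'$.

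Starting from the empty script, we obtain an infinite script $\tau$ that is feasible with probability at least $3/4$ for each of the two inputs. When it is feasible, the run again coincides with the execution under the associated rule. Hence $X_\tau$ equals each of $y/n$ and $y'/n$ with probability at least $3/4$, a contradiction.

*Proof of 2).* We may assume that $N(\varepsilon)$ is finite in every execution and that the right side of (12) is positive. Let $Y_0=[0,1]^m\cap(3n\varepsilon\mathbb Z)^m$, so that $|Y_0|\ge(3n\varepsilon)^{-m}$. The minimizers for distinct points of $Y_0$ are at least $3\varepsilon$ apart. A script is therefore final for at most one of these points.

Suppose that a script of length $l$ is feasible for every point of $Y_l\subseteq Y_0$. For all but at most one of them, a further pulse is eventually sent on a cut link. Choose the cut link on which this happens for the most points, and append an arrival on it late enough for all of those points. The new script is feasible for a set $Y_{l+1}$ with

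$$|Y_{l+1}|\ge(|Y_l|-1)/\lambda .\tag{13}$$

If $l\ge1$ and $|Y_l|\ge2$, the common value $x_w(\tau_l)$ has error greater than $\varepsilon$ for some $y\in Y_l$. After time $\tau_l$, deliver all pending and future pulses promptly. This gives an execution with $N(\varepsilon)\ge l$.

For $\lambda=1$, (13) allows $l=|Y_0|-2$. For $\lambda\ge2$, it gives $|Y_l|+1\ge(|Y_0|+1)\lambda^{-l}$, which allows $l=\lfloor\log_\lambda|Y_0|\rfloor-1$. This proves (12). ■

Corollary 1: Under Assumption 2, the following are equivalent.

1) Some pulse algorithm converges to $x^*$ for all costs satisfying Assumption 1 and all delays.

2) The algorithm of Theorem 2 converges linearly for all such costs and all delays.

3) $\lambda\ge2$.

Proof: Theorem 2 shows that 3) implies 2), and 2) plainly implies 1). Theorem 3 shows that 1) implies 3). ■

Remark 3: Both bounds in (12) have the right form. For the costs (11), the seed $\xi=0$, $s=1$, $g_i=0$, $H_i=I$ is always accepted. Only finitely many seeds can then be adopted, so the constants in (4) and (9) are uniform over this family. On a fixed graph with $\lambda\ge2$, the optimal deterministic worst-case number of pulses is thus $\Theta(m\log(1/\varepsilon))$ as $\varepsilon\to0$.

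For $\lambda=1$, polynomially many pulses suffice for (11) when $\varepsilon$ and $\mathcal G$ are given. Round each $y_i$ down to the $\varepsilon$-grid, and number the at most $(1+1/\varepsilon)^{mn}$ possible tuples of rounded values. Agent $i$ keeps the least index $c_i$ that agrees with its own value and is no smaller than the count received on any incoming link. It tops up each outgoing link to $c_i$ pulses and outputs the mean of tuple $c_i$. No counter passes the true index. When the counters stop, strong connectivity makes them equal, so all equal the true index.

Remark 4: Individual triggering and labels cannot simply be omitted. If an agent must broadcast each pulse to all out-neighbors, take $S$ to be that agent and deliver the copies simultaneously. The proof of part 1) of Theorem 3 then applies on every graph.

For deterministic agents without labels, take the bidirectional 4-cycle with $y_1=y_2=y$ and $y_3=y_4=0$. Choose ports and delays that are invariant under the reflection exchanging $1,2$ and $3,4$. The two links leaving $\{1,2\}$ then carry the same stream, and the same proof applies although $\lambda=2$.

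Remark 5: A link with a $q$-level quantizer can imitate $q$ parallel pulse links. Also, the proof of part 1) of Theorem 3 does not restrict what is sent outside the cut. For any assignment of finite alphabets to the links, linear convergence under arbitrary delays is therefore possible exactly when the alphabet sizes across every cut sum to at least two.

**Example:** The following computation can be checked by hand. Take five agents with the links

$$1\to2,\ 1\to5,\ 2\to1,\ 2\to3,\ 3\to1,\ 3\to4,\ 4\to2,\ 4\to5,\ 5\to2,\ 5\to3,\ 5\to4 .$$

This digraph is unbalanced and has $\lambda=2$. For a transfer from agent 1 to agent 4, let $P_0=(1,2,3,4)$, $P_1=(1,5,4)$ and $R=(4,2,3,1)$, so that data and acknowledgments share the link $2\to3$. The pulse visits

$$\begin{aligned}\beta=0:&\quad1,2,3,4,2,3,1,5,4,2,3,1,\\ \beta=1:&\quad1,5,4,2,3,4,2,3,1,2,3,1.\end{aligned}$$

Agent 3 sees the same arrivals in both cases, and for $\beta=1$ it sends the first acknowledgment back to agent 4. Each link nevertheless carries the same number of pulses in the two walks.

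For the scalar quadratic costs used in [1], with $y=(1.12,2.04,2.98,3.82,4.74)$ and $x^*=2.94$, we have $K=32$, and the seed of Remark 3 is accepted. From this seed, (3) gives

| $t$ | $(z_1,\dots,z_5)$ | $\xi(t+1)$ | Error |
|---|---|---|---|
| 0 | $(-1,-2,-3,-4,-5)$ | $3$ | $6\times10^{-2}$ |
| 1 | $(-4,-1,1,6,8)$ | $2.9375$ | $2.5\times10^{-3}$ |
| 2 | $(5,-9,-12,-8,10)$ | $2.940234375$ | $2.3\times10^{-4}$ |

**Conclusions:** For labeled agents that trigger lossless links individually under arbitrary delays, one cut condition decides whether messages need any content. With two links per cut, a strongly convex sum of twice continuously differentiable costs can be minimized at a linear rate, even on an unknown unbalanced digraph. With a single link in some cut, exact convergence cannot be guaranteed at any rate. The bounds for $\lambda\ge2$ have the optimal order in $m$ and $\varepsilon$, but the optimal dependence on $n$ is not determined here. It also remains open whether the discovery stage can be made polynomial in the size of the network.
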